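# Sharp Exponents for Subvectors and Reflections in the Measure of Multivariate Complete Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the measure of complete dependence of a continuous $d$-dimensional response can move when coordinates are deleted or change sign. Let $m$ be the number of affected coordinates, capped at $d-1$. A value $t$ near zero can grow at most to order $t^{(d+m)/(d+m+dm)}$, and a distance $t$ from one at most to order $t^{1/(m+1)}$. Both orders are attained for every nondegenerate Student response copula. For Clayton and independence response copulas we find the exact orders, including logarithmic factors. For deletion of coordinates, we express both exponents through two tail indices of the response copula, provided that these exist and a doubling condition holds. This covers nondegenerate Gaussian copulas with nonnegative correlations.

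**MSC:** 62H20; 62H05

**Keywords:** measure of complete dependence; Chatterjee's coefficient; copula; tail dependence; sharp inequality

## 1. Introduction

If a random vector $\vec Y$ is almost independent of $X$, how close to independent of $X$ must its coordinates be? For a single response, dependence can be quantified by the measure $r(Y\mid X)$ of Dette et al. [2], which is the limit of Chatterjee's coefficient [3]. Tasena and Dhompongsa [4] extended it to a measure $\delta(\vec Y\mid X)$ for $d$-dimensional responses, and Kinon [1] proposed a kernel estimator of $\delta$. Huang et al. [5] recently studied a coefficient that equals $\delta(-\vec Y\mid X)$ for continuous data. See [6] for a different extension.

The measure $\delta$ is zero exactly under independence and one exactly under complete dependence. These two values are therefore preserved when coordinates are deleted or change sign. An estimator, however, can only indicate that $\delta$ is *near* zero or *near* one. To our knowledge, what this implies for a subvector or a reflection has not been determined.

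We answer this question here. Let $m$ be the number of deleted or reflected coordinates, capped at $d-1$, and let $L=\log(1/t)$. For fixed $d$ and $t\to0$, the worst case over all predictors has the following order.

| Copula of $\vec Y$ | A value $t$ can grow to | A distance $t$ from one can grow to |
|---|---|---|
| Unrestricted, or any nondegenerate Student copula | $t^{\frac{d+m}{d+m+dm}}$ | $t^{\frac1{m+1}}$ |
| Clayton ($\theta>0$) or independence | $t^{2/3}L^{2(d+m-2)/3}$ | $t^{1/2}L^{(m-1)/2}$ |
| Bivariate Gaussian with $0\le\rho<1$, one coordinate deleted | $t^{\frac{(2+\rho)(3-\rho)}{(3+\rho)(3-\rho^2)}+o(1)}$ | $t^{\frac2{4-\rho^2}+o(1)}$ |

In particular, the best exponents in a bound $r(Y_1\mid X)\le C_d\,\delta(\vec Y\mid X)^\gamma$ are $3/5,\ 5/11,\ 7/19,\dots$ for $d=2,3,4,\dots$. The same exponents govern the comparison between the measures of [4] and [5].

The closest earlier work is in discrepancy theory. The $L^2$ star discrepancy is known to be insensitive to mass near the upper faces of the cube [8, 10], and Hickernell's discrepancies [9] include all lower-dimensional projections. Niederreiter et al. [7] bounded the uniform distance between distribution functions by their $L^p$ distance. Their argument, applied conditionally on $X$, gives the exponent $2/(d+2)$ near zero, which is smaller than the sharp one for every $m$. We use their idea of controlling mass in a corner, together with Zaremba's integration by parts [11]. The additional ingredient is that conditional distributions average to a copula. This produces two different length scales, and balancing them gives the exponents.

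Section 2 fixes notation, Section 3 contains the main results, and Section 4 treats specific copulas. Three auxiliary claims are proved in the appendix.

## 2. Preliminaries

Let $d\ge2$, $\mathbb I=[0,1]$ and $[d]=\{1,\dots,d\}$, and let $\lambda$ be Lebesgue measure. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$ and on the copula of $\vec Y$, but not on the predictor or on the small parameters $t,\varepsilon,\eta,x$.

Let $(X,\vec Y)$ have continuous marginals and copula $C$. Then
$$\delta(\vec Y\mid X)=\frac{\int(\partial_uC(u,\vec v)-C(1,\vec v))^2\,du\,d\vec v}{\int C(1,\vec v)(1-C(1,\vec v))\,d\vec v}.$$
For a scalar response this is $r(Y\mid X)$, and the denominator is $1/6$.

For a nonzero $\sigma\in\{-1,0,1\}^d$, put $\vec Y^\sigma=(\sigma_iY_i)_{i:\sigma_i\ne0}$ and
$$m=\min\big\{\#\{i:\sigma_i\neq1\},\ d-1\big\}.$$
Let $G_i$ be the distribution function of $Y_i$, and let $P$ be the law of $\vec Z=(1-G_i(Y_i))_{i\le d}$. Thus $S(\vec z)=P([\vec0,\vec z])$ is the survival copula of $\vec Y$. We study
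$$\omega_0^\sigma(t)=\sup\{\delta(\vec Y^\sigma\mid X):\delta(\vec Y\mid X)\le t\},$$
$$\omega_1^\sigma(t)=\sup\{1-\delta(\vec Y^\sigma\mid X):1-\delta(\vec Y\mid X)\le t\},$$
where the suprema run over all $(X,\vec Y)$ with the given $P$. Discrete or vector-valued predictors may be used in constructions. Indeed, such a predictor and an independent uniform variable can be encoded in one continuous real variable without changing the conditional law of $\vec Z$.

For a finite signed measure $\nu$ on $\mathbb I^d$, define
$$Q_\sigma(\vec z)=\{\vec y: y_i>z_i\text{ if }\sigma_i=1,\ \ y_i\le z_i\text{ if }\sigma_i=-1\},\qquad \|\nu\|_\sigma^2=\int_{\mathbb I^d}\nu(Q_\sigma(\vec z))^2\,d\vec z.$$
Let $\mu$ be the conditional law of $\vec Z$ given $X$, so that $\mathbb E\mu=P$. Let $\iota$ be the unit mass at $\vec Z$, and put
$$T_\sigma=\mathbb E\|\mu-P\|_\sigma^2,\qquad R_\sigma=\mathbb E\|\iota-\mu\|_\sigma^2=\mathbb E\int\mu(Q_\sigma(\vec z))\big(1-\mu(Q_\sigma(\vec z))\big)\,d\vec z.$$
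The denominator of $\delta(\vec Y^\sigma\mid X)$ is $D_\sigma=T_\sigma+R_\sigma$, and
$$\delta(\vec Y^\sigma\mid X)=T_\sigma/D_\sigma,\qquad 1-\delta(\vec Y^\sigma\mid X)=R_\sigma/D_\sigma.$$

A copula of dimension at most $d$ takes values in $[\frac12,1-\frac1{4d}]$ when all its arguments lie in $[1-\frac1{2d},1-\frac1{4d}]$. Hence $(4d)^{-d}/(8d)\le D_\sigma\le1/4$. Up to constants depending only on $d$, we may therefore replace $\delta$ by $T$ and $1-\delta$ by $R$.

When $\sigma$ is the indicator vector of a set $A$, we write $A$ in place of $\sigma$, and we omit the index when $A=[d]$. Put $w_A(\vec y)=\prod_{i\in A}y_i$. For a positive measure $\kappa$ of mass $|\kappa|$, Fubini's theorem gives
$$\|\kappa\|_A^2\le|\kappa|\int\kappa(Q_A(\vec z))\,d\vec z=|\kappa|\int w_A\,d\kappa. \tag{2.1}$$
If $\nu$ has total mass zero, expanding $1_{\{y_i\le z_i\}}=1-1_{\{y_i>z_i\}}$ gives
$$\|\nu\|_\sigma\le\sum_{A\ne\emptyset,\ |A^c|\le m}\|\nu\|_A. \tag{2.2}$$
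This applies to both $\mu-P$ and $\iota-\mu$.

A *cutoff in the coordinates $J$* is a function $g:\mathbb I^J\to\mathbb I$ of the form $g(\vec y)=\int_{[\vec0,\vec y]}\gamma\,d\lambda$ with $\gamma\in L^2$. We regard it as a function on $\mathbb I^d$ and put
$$a(g)=\int(1-g)\,dP,\qquad b(g)=\int\gamma^2\,d\lambda.$$
Finally, fix a smooth nondecreasing function $\phi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$.

## 3. Main Results

We begin with bounds that need no assumption on the copula.

**Theorem 3.1.** *Let $\sigma\ne\vec1$. There is a constant $C_d$, depending only on $d$, such that for every $P$ and $0<t\le1$,*
$$\omega_0^\sigma(t)\le C_d\,t^{\frac{d+m}{d+m+dm}},\qquad \omega_1^\sigma(t)\le C_d\,t^{\frac1{m+1}}.$$
*Suppose in addition that, for some $c>0$, all nonempty $J\subseteq[d]$ and all small $\varepsilon$,*
$$P\big([0,\varepsilon]^J\times[1-\varepsilon,1]^{J^c}\big)\ge c\varepsilon. \tag{3.1}$$
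*Then both bounds give the exact order as $t\to0$.*

*Proof.* By (2.2), it suffices to bound $T_A$ and $R_A$ when $J=A^c$ has $k\le m$ elements. The case $k=0$ is trivial. For $k\ge1$ and $0<\varepsilon\le\eta\le1$, take
$$g=\prod_{j\in J}\min(1,y_j/\varepsilon),\qquad h=\prod_{i=1}^d\min(1,y_i/\eta).$$
These are cutoffs with $h\le g$, $b(g)=\varepsilon^{-k}$ and $b(h)=\eta^{-d}$. Since $P$ has uniform marginals, $a(g)\le k\varepsilon/2$ and $a(h)\le d\eta/2$. Claim 1(c) gives
$$T_A\le2T\varepsilon^{-k}+2T\eta^{-d}+dk\,\varepsilon\eta.$$
If $T\le t$, choose $\varepsilon=t^{d/(d+k+dk)}$ and $\eta=t^{k/(d+k+dk)}$ to obtain
$$T_A\le(4+dk)\,t^{\frac{d+k}{d+k+dk}}. \tag{3.2}$$
Next, $P(w_J\le\varepsilon)\le k\varepsilon^{1/k}$. If $R\le t$, Claim 1(d) with $\varepsilon=t^{k/(k+1)}$ gives
$$R_A\le(1+k)\,t^{\frac1{k+1}}. \tag{3.3}$$
Both exponents decrease in $k$, which proves the upper bounds.

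Now assume (3.1), and take the set $J$ of size $m$ from Claim 2(c). Choose $\alpha\le P$ of mass $c\eta$ on $[0,\eta]^d$, and $\beta\le P$ of mass $c\varepsilon$ on $[0,\varepsilon]^J\times[1-\varepsilon,1]^{J^c}$. Write $\hat\alpha,\hat\beta$ for their normalizations. For small $\varepsilon,\eta$, Claim 2(c) and (2.1) give
$$\|\hat\alpha-\hat\beta\|_\sigma^2\ge3^{-d},\qquad\|\hat\alpha\|^2\le\eta^d,\qquad\|\hat\beta\|^2\le\varepsilon^m.$$
With $\eta=\varepsilon^{m/d}$, Claim 2(a) provides a predictor for which
$$T\lesssim\varepsilon^{1+m/d+m},\qquad T_\sigma\gtrsim\varepsilon^{1+m/d}.$$
With $\eta=\varepsilon$, Claim 2(b) provides a predictor for which $R\lesssim\varepsilon^{m+1}$ and $R_\sigma\gtrsim\varepsilon$. Since $\varepsilon$ can be any small number, both lower bounds follow. ∎

In the first construction, a rare value of $X$ moves mass of order $\eta$ from a corner into a layer of much smaller width $\varepsilon$. The full measure gives little weight to either region, whereas $\vec Y^\sigma$ distinguishes them clearly.

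For $d=2$, inequalities (3.2) and (3.3), together with $D\le1/4$, give explicit bounds:
$$r(Y_1\mid X)\le16\,\delta(\vec Y\mid X)^{3/5},\qquad 1-r(Y_1\mid X)\le6\big(1-\delta(\vec Y\mid X)\big)^{1/2}.$$

If the upper tails of $\vec Y$ behave like those of independent variables, the exponents no longer depend on $d$ or $m$. These parameters appear in logarithmic factors instead.

**Theorem 3.2.** *Let $\sigma\neq\vec1$. Assume that $S(\vec z)\le Kw(\vec z)$ on $\mathbb I^d$ and that $P\ge c\lambda$ on $[0,3\zeta]^d$, for some $K,c>0$ and $0<\zeta\le1/3$. Then, as $t\to0$,*
$$\omega_0^\sigma(t)\asymp t^{2/3}\Big(\log\frac1t\Big)^{2(d+m-2)/3},\qquad \omega_1^\sigma(t)\asymp t^{1/2}\Big(\log\frac1t\Big)^{(m-1)/2}.$$

*Proof.* Put $L=\log(1/t)$. The parameters $\varepsilon$ and $\eta$ below satisfy $\log(1/\varepsilon)\asymp\log(1/\eta)\asymp L$. By Claim 3(a) and the bound on $S$,
$$P(w_J\le x)\lesssim x\log^{|J|-1}(1/x) \tag{3.4}$$
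for every nonempty $J$ and small $x$.

Let $J=A^c$ have $k$ elements, where $1\le k\le m$. Take $g=\phi(w_J/\varepsilon)$ and $h=\phi(w/\eta)$ with $\eta=\varepsilon L^{d-k}$, so that $h\le g$. If $T\le t$, then Claims 1(c) and 3(b) and (3.4) give
$$T_A\lesssim t\Big(\frac{L^{k-1}}\varepsilon+\frac{L^{d-1}}\eta\Big)+\varepsilon\eta L^{d+k-2}\asymp\frac{tL^{k-1}}\varepsilon+\varepsilon^2L^{2d-2}.$$
The choice $\varepsilon^3=tL^{k+1-2d}$ yields $T_A\lesssim t^{2/3}L^{2(d+k-2)/3}$.

If $R\le t$, Claim 1(d) gives $R_A\lesssim t/\varepsilon+\varepsilon L^{k-1}$. The choice $\varepsilon^2=tL^{1-k}$ yields $R_A\lesssim t^{1/2}L^{(k-1)/2}$. Both bounds increase with $k$, so (2.2) proves the upper estimates.

For the lower estimates, take $J$ and $A=J^c$ from Claim 2(c), and put
$$\Omega_k(x)=\Big\{\vec y\in[0,\zeta]^k:\prod_i y_i\le x\Big\}.$$
Let $\beta$ be $c\lambda$ restricted to $\Omega_m(\varepsilon)\times[2\zeta,3\zeta]^A$, with the first factor in the coordinates $J$. Let $\alpha$ be $c\lambda$ restricted to $\Omega_d(\eta)$, where $\eta=\varepsilon L^{d-m}$. Since $\|\hat\beta\|\le\|\hat\beta\|_J$, Claim 3(c) gives
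$$|\alpha||\beta|\asymp\varepsilon^2L^{2d-2},\qquad\|\hat\alpha\|^2+\|\hat\beta\|^2\lesssim\varepsilon L^{1-m}.$$
Claims 2(a) and 2(c) provide a predictor with $T\lesssim\varepsilon^3L^{2d-m-1}$ and $T_\sigma\gtrsim\varepsilon^2L^{2d-2}$. Taking $\varepsilon^3$ to be a small multiple of $tL^{m+1-2d}$ proves the first lower estimate.

For the second, keep the definition of $\beta$, and let $\alpha$ be $c\lambda$ restricted to $\Omega_m(\varepsilon)\times[0,\zeta]^A$. Both measures have mass of order $\varepsilon L^{m-1}$ and are concentrated on $\{w\le\varepsilon\}$. Claims 2(b) and 2(c) give $R\lesssim\varepsilon^2L^{m-1}$ and $R_\sigma\gtrsim\varepsilon L^{m-1}$. Take $\varepsilon^2$ to be a small multiple of $tL^{1-m}$. ∎

For subvectors, the exponents can be read off the response copula in much greater generality. Let $A$ be a nonempty proper subset of $[d]$, let $J=A^c$, and put $H(x)=P(w\le x)$. Define
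$$\Psi_A(\varepsilon)=\int_{\{w_J\le\varepsilon\}}w_A\,H(\varepsilon w_A)\,dP,\qquad\Phi_A(\varepsilon)=\int_{\{w_J\le\varepsilon\}}w_A\,dP.$$

**Theorem 3.3.** *Assume the doubling condition $S(\vec z/2)\ge cS(\vec z)$ for some $c>0$ and all $\vec z\in\mathbb I^d$. Let $0<p,q<\infty$.*

*(a) If $\Psi_A(\varepsilon)=\varepsilon^{p+o(1)}$ as $\varepsilon\to0$, then $\omega_0^A(t)=t^{p/(p+1)+o(1)}$ as $t\to0$.*

*(b) If $\Phi_A(\varepsilon)=\varepsilon^{q+o(1)}$ as $\varepsilon\to0$, then $\omega_1^A(t)=t^{q/(q+1)+o(1)}$ as $t\to0$.*

*The upper bounds hold without the doubling condition.*

*Proof.* In this proof $L=\log(1/\varepsilon)$.

*Upper bounds.* For (b), apply Claim 1(d) with $\varepsilon=t^{1/(q+1)}$.

For (a), let $g=\phi(w_J/\varepsilon)$, $s_n=2^{-n}$ and $N=\lceil(p+1)\log_2(1/\varepsilon)\rceil$. Write $1=g+f_0+\dots+f_N$, where
$$f_n=(1-g)1_{\{s_n/2<w_A\le s_n\}}\quad(n<N),\qquad f_N=(1-g)1_{\{w_A\le s_N\}}.$$
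A variance is at most the corresponding second moment, so (2.1) gives
$$\mathbb E\|f_n(\mu-P)\|_A^2\le\mathbb E\|f_n\mu\|_A^2\le s_n\,\mathbb E\Big(\int f_n\,d\mu\Big)^2.$$
For $n=N$ this is at most $\varepsilon^{p+1}$.

For $n<N$, the cutoff $h_n=\phi(w/(2s_n\varepsilon))$ vanishes wherever $f_n\ne0$, and $a(h_n)\le H(2s_n\varepsilon)$. By Claims 1(b) and 3(b), the last display is at most
$$2s_nH(2s_n\varepsilon)\int f_n\,dP+s_nb(h_n)T\lesssim\Psi_A(4\varepsilon)+TL^{d-1}/\varepsilon.$$
Also $\mathbb E\|g(\mu-P)\|_A^2\lesssim TL^{d-1}/\varepsilon$ by Claims 1(a) and 3(b). There are $O(L)$ terms, so the triangle inequality yields
$$T_A\lesssim L^2\big(TL^{d-1}/\varepsilon+\Psi_A(4\varepsilon)+\varepsilon^{p+1}\big).$$
Now take $\varepsilon=t^{1/(p+1)}$.

*Lower bound in (a).* Partition $\{w_A>0\}$ into cells
$$\Gamma=\{\vec y:z_i/2<y_i\le z_i\text{ for }i\in A\},\qquad z_i\in\{1,\tfrac12,\tfrac14,\dots\}.$$
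For a given cell, put $s=\prod_{i\in A}z_i$, and let $\beta$ be $P$ restricted to $\Gamma\cap\{w_J\le\varepsilon\}$. The cells with $s\le\varepsilon^{p+1}$ together contribute at most $\varepsilon^{p+1}$ to $\Psi_A(\varepsilon)$, and there are $O(L^d)$ other cells. One of those therefore satisfies
$$s\,|\beta|\,H(s\varepsilon)\ge\varepsilon^{p+o(1)}.$$

By Claim 3(a), some box $[\vec0,\vec z\,']$ of volume at most $2^{d+1}s\varepsilon$ has $S(\vec z\,')\gtrsim H(s\varepsilon)L^{1-d}$. Let
$$\Gamma^*=\{\vec y:z_i/4<y_i<2z_i\text{ for }i\in A\}.$$
If at least half the mass of the box lies outside $\Gamma^*$, let $\alpha$ be that part of $P$. Otherwise, define $\vec z\,''$ by replacing $z_i'$ with $\min(z_i',2z_i)$ for each $i\in A$. Then $S(\vec z\,'')\ge S(\vec z\,')/2$, and we let $\alpha$ be $P$ restricted to $[\vec0,\vec z\,''/8]$. By the doubling condition, in either case
$$\alpha(\Gamma^*)=0,\qquad|\alpha|\gtrsim H(s\varepsilon)L^{1-d}.$$
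Both $\alpha$ and $\beta$ are concentrated on $\{w\le2^{d+1}s\varepsilon\}$.

Choose a smooth $\psi:\mathbb R\to\mathbb I$ that equals one on $[\frac12,1]$ and vanishes outside $(\frac14,2)$. The cutoff $h=\prod_{i\in A}\psi(y_i/z_i)$ has $b(h)\lesssim1/s$ and $\int h\,d(\hat\beta-\hat\alpha)=1$. Claim 1(a) and (2.1) give
$$\|\hat\alpha-\hat\beta\|_A^2\gtrsim s,\qquad\|\hat\alpha-\hat\beta\|^2\lesssim s\varepsilon.$$
Claim 2(a) now provides a predictor with $T_A\ge\varepsilon^{p+o(1)}$ and $T\lesssim\varepsilon T_A$.

Fix $\theta>0$. For small $\varepsilon$, we can multiply $\alpha$ by a factor at most one to arrange that $T_A=\varepsilon^{p+\theta}$. Then $T\lesssim\varepsilon^{p+1+\theta}$, so $\omega_0^A(t)\gtrsim t^{(p+\theta)/(p+1+\theta)}$. As $\theta$ is arbitrary, (a) follows.

*Lower bound in (b).* Choose in the same way a cell with $s>\varepsilon^{q+1}$ and $s|\beta|\ge\varepsilon^{q+o(1)}$, and construct $\alpha$ as before. Since $H(s\varepsilon)\ge|\beta|$, we have $|\alpha|\gtrsim|\beta|L^{1-d}$. For fixed $\theta>0$ and small $\varepsilon$, we may therefore take $M=\varepsilon^{q+\theta}/s$ in Claim 2(b). This gives $R_A\gtrsim\varepsilon^{q+\theta}$ and $R\lesssim\varepsilon^{q+1+\theta}$, which proves (b). ∎

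## 4. Examples

In each example the copula of $\vec Y$ is fixed and the predictor is arbitrary.

**Student copulas.** Let $\vec Y=\vec\xi/W$, where $\vec\xi$ is centered Gaussian with a positive definite correlation matrix, and $W>0$ is independent of $\vec\xi$ with $nW^2\sim\chi_n^2$ for some $n>0$. The upper $\varepsilon$-quantile $x_\varepsilon$ of each $Y_i$ has order $\varepsilon^{-1/n}$, and $\mathbb P(W\le x)\asymp x^n$ as $x\to0$. Hence the event
$$\{\xi_j\ge1\text{ for }j\in J,\quad \xi_i\le-1\text{ for }i\notin J,\quad W\le1/x_\varepsilon\}$$
has probability of order $\varepsilon$. On this event $\vec Z$ lies in the box in (3.1). Every such copula thus attains both orders in Theorem 3.1, for every $\sigma\ne\vec1$.

**Clayton copulas.** This is the family used for the simulations in [1]. For $\theta\ge0$, including the product copula at $\theta=0$, the copula and all its margins have densities that are continuous and positive when all arguments lie in $[\frac12,1]$. This gives $P\ge c\lambda$ on $[0,\frac12]^d$. Retaining only the coordinates with $z_i\le\frac12$, we also obtain
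$$S(\vec z)\lesssim\prod_{i:z_i\le1/2}z_i\le2^dw(\vec z).$$
Theorem 3.2 applies. For $d=2$, it gives $\omega_0^\sigma(t)\asymp(t\log(1/t))^{2/3}$ and $\omega_1^\sigma(t)\asymp\sqrt t$.

**Gaussian copulas.** Let $\vec Y\sim N(\vec0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix with nonnegative entries and largest eigenvalue $\Lambda$. The coordinates other than $Y_i$ are nonnegative multiples of $Y_i$ plus a vector independent of $Y_i$. Hence $\partial_iS$ is nonincreasing in $z_i$. So $S$ is concave in each variable, and $S(\vec z/2)\ge2^{-d}S(\vec z)$.

Write $x^+=\max(x,0)$, applied coordinatewise to vectors. For every $\theta>0$, the normal tail at $x$ lies between $c_\theta e^{-(1+\theta)(x^+)^2/2}$ and $e^{-(x^+)^2/2}$. Substituting $\vec Y=\sqrt{2\log(1/\varepsilon)}\,\vec x$ and applying Laplace's method gives, for $u>0$,
$$\int_{\{w_J\le\varepsilon\}}w_A^u\,dP=\varepsilon^{F(u)+o(1)},\qquad F(u)=\min_{|\vec x_J^{\,+}|\ge1}\big(u|\vec x_A^{\,+}|^2+\vec x^{\mathsf T}\Sigma^{-1}\vec x\big).$$
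In the same way, $H(\varepsilon)=\varepsilon^{1/\Lambda+o(1)}$, because $\Sigma$ has a nonnegative leading eigenvector. The function $F$ is concave, hence continuous, on $(0,\infty)$. Theorem 3.3 therefore applies with
$$p=1/\Lambda+F(1+1/\Lambda),\qquad q=F(1).$$

For $d=2$ and correlation $\rho\in[0,1)$, we have $\Lambda=1+\rho$ and
$$F(u)=\min_{x\in\mathbb R}\Big(u(x^+)^2+1+\frac{(x-\rho)^2}{1-\rho^2}\Big)=\frac{1+u}{1+u(1-\rho^2)}.$$
It follows that
$$\frac p{p+1}=\frac{(2+\rho)(3-\rho)}{(3+\rho)(3-\rho^2)},\qquad\frac q{q+1}=\frac2{4-\rho^2}.$$
The first exponent is not monotone in $\rho$. It equals $2/3$ at $\rho=0$, drops to $50/77$ at $\rho=1/2$, and tends to $3/4$ as $\rho\to1$.

## 5. Conclusion and Discussion

Closeness of $\delta$ to zero or one passes to all subvectors and reflections, with a loss described by a sharp power. For example, an upper confidence bound of order $n^{-1/2}$ for $\delta((Y_1,Y_2)\mid X)$ gives a bound of order $n^{-3/10}$ for $r(Y_1\mid X)$. In general, nothing better can be deduced from that bound alone.

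The loss can be avoided by including all margins, as in [9]. For $\delta^*=\sum_{A\ne\emptyset}T_A\big/\sum_{A\ne\emptyset}D_A$, inequality (2.2) gives $\delta(\vec Y^\sigma\mid X)\lesssim\delta^*$ and $1-\delta(\vec Y^\sigma\mid X)\lesssim1-\delta^*$ for every $\sigma$.

We have not determined the best constants. Nor have we found an analogue of Theorem 3.3 for reflections, or matching lower bounds for general copulas that fail the doubling condition.

## Appendix

**Claim 1.** *Let $A$ be a nonempty proper subset of $[d]$, let $J=A^c$, and let $g$ be a cutoff in the coordinates $J$.*

*(a) Every finite signed measure $\nu$ satisfies $\|g\nu\|_A^2\le b(g)\|\nu\|^2$. If $h$ is a cutoff in a nonempty set of coordinates $B\subseteq[d]$, then $(\int h\,d\nu)^2\le b(h)\|\nu\|_B^2$.*

*(b) If $h$ is a cutoff in all coordinates and $0\le f\le1-h$, then*
$$\mathbb E\Big(\int f\,d\mu\Big)^2\le2a(h)\int f\,dP+b(h)T.$$

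*(c) If $h$ is a cutoff in all coordinates and $h\le g$, then*
$$T_A\le2\big(b(g)+b(h)\big)T+4a(g)a(h).$$

*(d) For every $\varepsilon>0$,*
$$R_A\le R/\varepsilon+\Phi_A(\varepsilon)\le R/\varepsilon+P(w_J\le\varepsilon).$$

*Proof.* (a) By Fubini's theorem,
$$(g\nu)(Q_A(\vec z))=\int\gamma(\vec z_J)\,\nu(Q_{[d]}(\vec z))\,d\vec z_J.$$
Apply the Cauchy–Schwarz inequality and integrate over $\vec z_A$. The second inequality follows in the same way, by writing $\int h\,d\nu$ as the integral of the mixed derivative of $h$ against $\nu(Q_B(\cdot))$.

(b) Put $\ell=\int f\,d\mu$. By (a),
$$\ell\le\int(1-h)\,d\mu=a(h)-\int h\,d(\mu-P)\le a(h)+\sqrt{b(h)}\,\|\mu-P\|.$$
Multiplying by $\ell\ge0$ gives
$$\ell^2\le a(h)\ell+\tfrac12\ell^2+\tfrac12b(h)\|\mu-P\|^2.$$
Rearrange and take expectations, using $\mathbb E\ell=\int f\,dP$.

(c) Take $f=1-g$. For each $\vec z$, the variable $(f\mu)(Q_A(\vec z))$ lies in $[0,\ell]$ and has mean $(fP)(Q_A(\vec z))$. Hence $\mathbb E\|f(\mu-P)\|_A^2\le\mathbb E\ell^2$. By (a), $T_A\le2b(g)T+2\mathbb E\ell^2$, and (b) finishes the proof.

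(d) Let $\vec Z'$ be a conditionally independent copy of $\vec Z$ given $X$. Put
$$V=\lambda\big([\vec0,\vec Z_A)\setminus[\vec0,\vec Z'_A)\big)\le w_A(\vec Z).$$
Then $R_A=\mathbb EV$. The set $[\vec0,\vec Z)\setminus[\vec0,\vec Z')$ has expected volume $R$, and it contains
$$\big([\vec0,\vec Z_A)\setminus[\vec0,\vec Z'_A)\big)\times[\vec0,\vec Z_J).$$
Thus $R\ge\mathbb E[Vw_J(\vec Z)]$. Split $\mathbb EV$ according to whether $w_J(\vec Z)>\varepsilon$. ∎

**Claim 2.** *Let $\alpha,\beta\le P$ be nonzero positive measures with normalizations $\hat\alpha,\hat\beta$.*

*(a) There is a predictor with $T_\sigma=|\alpha||\beta|\,\|\hat\alpha-\hat\beta\|_\sigma^2$ for every $\sigma$.*

*(b) If $0<M\le\min(|\alpha|,|\beta|)$, there is a predictor such that, for every $\sigma$,*
$$R_\sigma\ge\frac M4\|\hat\alpha-\hat\beta\|_\sigma^2,\qquad R\le\frac M2\int w\,d(\hat\alpha+\hat\beta).$$

*(c) For each $\sigma\ne\vec1$ there is a set $J$ of size $m$ with the following property. If $0<\zeta\le1/3$, $\alpha$ is concentrated on $[0,\zeta]^d$, and $\beta$ is concentrated on $[0,\zeta]^J\times[2\zeta,1]^{J^c}$, then $\|\hat\alpha-\hat\beta\|_\sigma^2\ge\zeta^d$.*

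*Proof.* (a) Let $\mu=P+|\alpha|(\hat\beta-\hat\alpha)$ with probability $|\beta|/(|\alpha|+|\beta|)$, and let $\mu=P+|\beta|(\hat\alpha-\hat\beta)$ otherwise. Both are probability measures, and $\mathbb E\mu=P$. The formula follows from
$$\frac{|\beta||\alpha|^2+|\alpha||\beta|^2}{|\alpha|+|\beta|}=|\alpha||\beta|.$$

(b) Put $\kappa=(\hat\alpha+\hat\beta)/2$, so that $M\kappa\le P$. With probability $M$, draw $\vec Z$ from $\kappa$ and let the predictor be a fixed symbol. Otherwise, draw $\vec Z$ from the normalized remainder $P-M\kappa$ and let the predictor be $\vec Z$ itself. Then
$$R_\sigma=M\int\kappa(Q_\sigma(\vec z))\big(1-\kappa(Q_\sigma(\vec z))\big)\,d\vec z.$$
Each factor in the integrand is at least $\frac12|(\hat\alpha-\hat\beta)(Q_\sigma(\vec z))|$, which gives the first bound. Dropping the second factor and using the identity in (2.1) gives the other.

(c) Let $\vec z\in(\zeta,2\zeta)^d$. If some $\sigma_i$ equals $1$, take $J=\{i:\sigma_i\ne1\}$. Then $Q_\sigma(\vec z)$ has $\hat\beta$-measure one and $\hat\alpha$-measure zero. Otherwise, choose $i_0$ with $\sigma_{i_0}=-1$ and take $J=[d]\setminus\{i_0\}$. Then $Q_\sigma(\vec z)$ has $\hat\alpha$-measure one and $\hat\beta$-measure zero. Integrate over these $\vec z$. ∎

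**Claim 3.** *Let $|J|=k\ge1$, let $x>0$ be small, and put $L=\log(1/x)$.*

*(a) The set $\{\vec y\in\mathbb I^J:w_J(\vec y)\le x\}$ is covered by $O(L^{k-1})$ boxes $[\vec0,\vec z]$, each of volume at most $2^{k+1}x$.*

*(b) The function $g=\phi(w_J/x)$ is a cutoff with $b(g)\lesssim L^{k-1}/x$.*

*(c) For fixed $\zeta$, the set $\Omega_k(x)$ has volume of order $xL^{k-1}$. Its uniform distribution $\kappa$ satisfies $\int_{\mathbb I^k}\kappa(\{\vec y>\vec z\})^2\,d\vec z\lesssim xL^{1-k}$.*

*Proof.* (a) Put $n=\lfloor\log_2(1/x)\rfloor-k$. Use the boxes $\prod_j[0,2^{-n_j}]$ with nonnegative integers $n_j$ summing to $n$. There are at most $(n+1)^{k-1}$ of them, each of volume $2^{-n}\le2^{k+1}x$.

Suppose that $2^{-l_j-1}<y_j\le2^{-l_j}$ for all $j$ and that $w_J(\vec y)\le x$. Then $\sum l_j\ge n$, so we can choose $n_j\le l_j$ with sum $n$. Points with a zero coordinate are also covered.

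(b) Let $\mathcal D$ be the operator $s\,d/ds$. The mixed derivative of $g$ in all coordinates of $J$ is $w_J^{-1}(\mathcal D^k\phi)(w_J/x)$. It is $O(1/x)$ and vanishes outside $\{x/2\le w_J\le x\}$, a set of volume $O(xL^{k-1})$ by (a). Since $g$ vanishes near each face $y_j=0$, it is the integral of this derivative over $[\vec0,\vec y]$.

(c) A product of $k$ independent uniform variables has density $\log^{k-1}(1/s)/(k-1)!$ on $(0,1)$. After rescaling by $\zeta$, this gives the volume estimate.

Fix $\vec z$ with $s=\prod z_i>0$. If $s\ge x$, the set $\Omega_k(x)\cap\{\vec y>\vec z\}$ is empty. Otherwise, substitute $y_i=z_ie^{u_i}$. On this set we have $0<u_i\le\log(x/s)$, and the Jacobian is $\prod y_i\le x$. Its volume is therefore at most $x\log^k(x/s)$. Consequently,
$$\int\lambda\big(\Omega_k(x)\cap\{\vec y>\vec z\}\big)^2d\vec z\le x^2\int_0^x\log^{2k}\frac xs\,\log^{k-1}\frac1s\,ds=x^3\int_0^\infty u^{2k}(L+u)^{k-1}e^{-u}\,du\lesssim x^3L^{k-1}.$$
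Dividing by the squared volume of $\Omega_k(x)$ completes the proof. ∎
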